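# The Communication Cost of Globally Optimal Adversarial Examples in Smoothed Vertical Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training in Vertical Federated Learning (VFL) requires the parties to compute a worst-case perturbation together. Existing analyses assume that the loss is strongly concave in the perturbation. We remove this assumption for models whose inputs are smoothed with Gaussian noise. We allow arbitrary client models with $b$-bit embeddings, an arbitrary server head with bounded loss, Euclidean perturbation budgets, and unlimited local computation.

We show that one message from each of $C$ clients and one short reply suffice to find a perturbation whose loss is within $\varepsilon$ of the global maximum. For every fixed $\gamma>0$, the cost is $\mathrm{poly}(bC/\varepsilon)\,e^{(1/2+\gamma)R_1^2}$ bits, where $R_1$ is the largest perturbation of any single client, in units of the noise level. This is independent of the input dimension and the model size. It is polynomial in $C$, although the attack can require exponentially many evaluations of the head.

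If the head and label are public, $R_1$ is replaced in the exponent by the largest perturbation that two clients can suffer at once. In both settings the constant $1/2$ is optimal among all interactive protocols. Without smoothing, the worst-case cost is at least linear in the input dimension.

## 1 Introduction

In **Vertical Federated Learning (VFL)**, several clients hold different features of the same samples. Each client maps its features to an embedding, and a server applies a head to the embeddings and evaluates the loss. Every evaluation crosses the network, so embeddings are often compressed [Castiglia *et al.*, 2022].

**Threat model.** At inference time an adversary perturbs the clients' features. It may have a joint Euclidean budget, a separate budget at each client, or control of a limited number of clients. Adversarial Training (AT) defends against it by training on worst-case perturbations [Madry *et al.*, 2018]. In VFL, each step of the search for such a perturbation costs a communication round.

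The CE-VFAL framework [Man *et al.*] lowers this cost with compression, zeroth-order feedback and the lazy propagation of [Zhang *et al.*, 2019]. Its analysis, like that of [Seidman *et al.*, 2020], assumes strong concavity in the perturbation. Its bound also contains an error term that does not vanish as training proceeds. Neural network losses are generally not concave, which leaves the underlying question open: *how much communication does it take to find a worst-case perturbation?*

We answer this question for models with Gaussian input smoothing. Smoothing is a standard certified defense [Cohen *et al.*, 2019] and is often combined with AT [Salman *et al.*, 2019]. The attacks used there are local searches. The certificates, including higher-order ones [Mohapatra *et al.*, 2020], bound the worst case without finding it. Some restriction of this kind is necessary: we show that without smoothing the communication must grow linearly with the number of raw features.

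**Observation.** Gaussian samples drawn around one point can be reweighted to estimate a smoothed function at nearby points [Bubeck *et al.*, 2019; Carmon *et al.*, 2023]. Two obstacles prevent a direct use of this idea. First, an optimizer overfits the samples unless their number grows with the dimension. Second, reweighting to distance $r$ takes about $e^{r^2/2}$ samples [Chatterjee and Diaconis, 2018]. When $C$ clients each move by $\rho$, this is $e^{C\rho^2/2}$.

The structure of VFL removes both obstacles. Compression limits the number of perturbations that have different effects on an embedding. Vertical partitioning lets each client describe those effects separately. We construct a single message from which the server can simulate a client's noisy embedding under any of a representative set of perturbations. The whole attack then runs at the server.

**Contributions.** All results concern bounded losses and Euclidean budgets, and they count communication rather than computation.

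1. We give a one-round protocol that finds a globally $\varepsilon$-optimal attack on any smoothed model with $b$-bit embeddings. Its cost is independent of the input dimension and polynomial in the number of clients (Theorem 1). To our knowledge, it is the first such guarantee without concavity.
2. We determine the exponent of the cost in the perturbation radius, for private and for public heads (Theorems 1 and 2). With a private head, fixed $C$ and $\varepsilon$, and a fixed radius of at least ten noise units, the cost is $\widetilde\Theta(b^2)$ (Theorem 3).
3. For losses that are smooth in the parameters, we obtain an $O(1/\sqrt{\mathcal K})$ stationarity rate for the smoothed robust risk. Each of the $\mathcal K$ iterations takes two rounds, and there is no residual error term (Corollary 1).

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. Inputs are measured in units of the standard deviation of the smoothing noise.

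**Vertical Federated Learning.** Fix one labeled sample. Client $c\in[C]$ privately holds features $x_c\in\mathbb R^p$ and a measurable model $f_c:\mathbb R^p\to\{0,1\}^b$, which includes its compressor. The server's head and label define a loss $\ell:(\{0,1\}^b)^C\to[0,1]$. The head is *private* if only the server knows $\ell$, and *public* if all parties do.

**Adversarial Training.** The smoothed loss at a perturbation $\eta=(\eta_1,\dots,\eta_C)$ is

$$G(\eta)=\mathbb E\,\ell\big(f_1(x_1+\eta_1+z_1),\dots,f_C(x_C+\eta_C+z_C)\big),\tag{1}$$

where the $z_c\sim\mathcal N(0,I)$ are independent. The threat set is

$$\mathcal U=\{\eta:(\|\eta_1\|,\dots,\|\eta_C\|)\in\mathcal D\}.$$

Here $\mathcal D\subset[0,\infty)^C$ is a public, nonempty compact set that is closed under decreasing coordinates. This covers the three threats of Section 1.

Let $\rho_c=\max_{\mathcal U}\|\eta_c\|$ and $R_1=\max_c\rho_c$. Let $R_2$ be the maximum over $\mathcal U$ of the second largest of the norms $\|\eta_c\|$, with $R_2=0$ if $C=1$. Write $G^\star=\max_{\mathcal U}G$.

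**Definition 1. *Attack Protocol.*** *Let $\varepsilon\in(0,1/4]$. An $\varepsilon$-attack protocol is a randomized protocol after which each client $c$ outputs a vector $\hat\eta_c$. On every instance, with probability at least $1-\varepsilon$, the outputs must satisfy $\hat\eta\in\mathcal U$ and $G(\hat\eta)\ge G^\star-\varepsilon$. The cost is the worst-case number of bits exchanged. Local computation is free.*

A *round* is an upload by the clients followed by a reply from the server. Our lower bounds allow shared randomness and any number of rounds.

## 3 Methodology

We first describe the work of one client. For $f:\mathbb R^p\to\{0,1\}^b$, let $P^f_\mu$ be the law of $f(\mu+z)$ with $z\sim\mathcal N(0,I)$. Client $c$ will take $f=f_c(x_c+\cdot)$. The lemmas of this section are proved in Appendix A.

**Assumptions and parameters.** We assume only that $f$ is measurable. Given $r\ge1$ and $\delta\in(0,1/10]$, put $\bar r=r+1$ and

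$$\alpha=\frac{\delta^2}{12\bar r^4},\qquad K(\varrho)=e^{\varrho^2/2+\varrho\sqrt{2\ln(1/\alpha)}},\qquad \beta(\varrho)=\frac{\alpha}{K(\sqrt{\varrho^2+2})},$$

$$\Lambda=\bar r\sqrt{2b+2\ln(1/\beta(\bar r))},\qquad s=\lceil \bar r^2\Lambda^2/\delta^2\rceil .$$

### 3.1 Compression and Sensitive Directions

A $b$-bit function of a Gaussian vector has Fisher information of trace $O(b)$ [Barnes *et al.*, 2020]. The next lemma turns this principle into a test for whether a displacement matters. The same test is valid throughout a ball.

**Lemma 1. *Sensitive Directions.*** *For every $f$ and every $\varrho\le\bar r$ there is a distribution $\nu(f,\varrho)$ on vectors of norm at most $\Lambda$ with the following property. If $\|\mu\|\le\varrho$, $\|\mu+u\|\le\varrho$ and*

$$\Pr_{v\sim\nu(f,\varrho)}\big[|\langle u,v\rangle|>5\delta\big]\le\beta(\varrho),$$

*then $\mathrm{TV}(P^f_\mu,P^f_{\mu+u})\le3\delta$.*

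The client can sample from $\nu(f,\varrho)$ without communication.

### 3.2 Sparse Perturbations

Let $N(\varrho)$ be the least integer $N\ge s$ with $(N(2s+1))^se^{-\beta(\varrho)(N-s)}\le\delta$. Then

$$N(\varrho)=O\Big(\frac{s}{\beta(\varrho)}\ln\frac{s}{\beta(\varrho)\delta}\Big).$$

A *pool* is a list $V=(v_1,\dots,v_N)$ of vectors of norm at most $\Lambda$. A *pattern* is a sequence $a=((i_t,n_t))_{t\le s}$ with $i_t\in[N]$ and $n_t\in\{-s,\dots,s\}$. It names the vector

$$w_a(V)=\frac{\delta}{s\Lambda^2}\sum_{t=1}^s n_tv_{i_t}.\tag{2}$$

**Lemma 2. *Sparse Representatives.*** *Fix $\eta$ with $\|\eta\|\le\bar r$.*

1. *For every pool, some pattern satisfies $\|w_a\|\le\|\eta\|$ and $\max_i|\langle\eta-w_a,v_i\rangle|\le3\delta$.*
2. *Let the pool consist of $N(\varrho)$ independent draws from a distribution $\nu$. With probability at least $1-\delta$, every pattern with $\max_i|\langle\eta-w_a,v_i\rangle|\le5\delta$ satisfies $\Pr_{v\sim\nu}[|\langle\eta-w_a,v\rangle|>5\delta]\le\beta(\varrho)$.*

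The proof combines the perceptron argument [Novikoff, 1962] with sample compression [Littlestone and Warmuth, 1986]. Sampled gradients of smoothed functions were used for dimension-free property testing by [De *et al.*, 2021].

### 3.3 The Sampling Tree

The server must be able to sample from $P^f_\eta$ for each sparse $\eta$. Rejection sampling, as in channel simulation [Harsha *et al.*, 2010], needs about $e^{r^2/2}$ noise vectors. It also needs their inner products with about $e^{r^2/2}$ pool vectors. Sending this table would double the exponent.

We therefore split the noise into $m$ increments, as in [Flamich *et al.*, 2020], and arrange the increments in a tree with a separate pool at each node. At depth $i$ there are about $e^{(i/m)r^2/2}$ nodes. Only part of the displacement remains at that depth, so each pool needs only about $e^{(1-i/m)r^2/2}$ vectors. The product is about $e^{r^2/2}$ at every depth.

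**Encoding.** Fix a *candidate pool* $V_0$ of size $N(\bar r)$. Put

$$\tau_i=1-i/m,\qquad \varrho_i=\bar r\sqrt{\tau_i},\qquad K_1=K(\bar r/\sqrt m),\qquad D=\lceil2K_1\ln(1/\delta)\rceil .$$

Build a $D$-ary tree of depth $m$ whose root has position $0$. At a node of depth $i<m$ and position $y$, let $f_y=f(y+\sqrt{\tau_i}\,\cdot)$. Draw the following independently:

- a pool of $N(\varrho_i)$ vectors from $\nu(f_y,\varrho_i)$;
- increments $\xi_1,\dots,\xi_D\sim\mathcal N(0,I/m)$;
- uniform variables $U_1,\dots,U_D\in(0,1)$.

The $j$-th child has position $y+\xi_j$.

Independently, draw a $k\times p$ matrix $\Pi$ with $\mathcal N(0,1/k)$ entries. By the lemma of [Johnson and Lindenstrauss, 1984], $k=O(\theta^{-2}\ln(n/\delta))$ rows preserve all inner products among $n$ fixed vectors, with error at most $\theta$ times the product of the norms, except with probability $\delta$. We take $\theta=\delta/(4Ds^2)$ and let $n$ be one more than the total number of pool vectors.

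The message $\mathcal T$ contains:

- $\Pi v$ for every vector $v$ in $V_0$ or in a node's pool;
- for every internal node, the numbers $\ln U_j$ and $\langle v,\xi_j\rangle$, for all $j\le D$ and all $v$ in that node's pool;
- the embedding $f(y)$ at every leaf.

Each real number is clipped to $[-X,X]$ and rounded to a multiple of $1/X$. Here $X$ is a sufficiently large absolute power of $n's/\delta$, and $n'$ is the number of reals sent.

**Decoding.** Given a pattern $a$, write $\eta=w_a(V_0)$. The decoder starts at the root. At a node with pool $V$, it takes the first pattern $a'$ for which $w=w_{a'}(V)$ satisfies

$$\|\Pi w\|^2\le r^2+1,\qquad \max_{v\in V}|\langle\Pi\eta-\Pi w,\Pi v\rangle|\le4\delta .\tag{3}$$

It then moves to the first child $j$ with

$$\ln U_j\le\langle w,\xi_j\rangle-\frac{\|\Pi w\|^2}{2m}-\ln K_1 .\tag{4}$$

By linearity, both tests can be evaluated from the rounded numbers in $\mathcal T$. At a leaf, the decoder outputs the stored embedding, denoted $\mathrm{Dec}(\mathcal T,a)$. If some step has no valid choice, it outputs $0^b$.

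**Lemma 3. *Sampling Tree.*** *For every pattern $a$ with $\|w_a(V_0)\|\le r$, the law of $\mathrm{Dec}(\mathcal T,a)$ is within $10m\delta$ of $P^f_{w_a(V_0)}$ in total variation. For $\gamma\in(0,1)$ and $m=\lceil2/\gamma\rceil$, the message has at most $(b/\delta)^{O_\gamma(1)}e^{(1/2+\gamma)r^2}$ bits.*

### 3.4 Algorithm

Set $\delta=\varepsilon/(200mC)$. Client $c$ uses $r=\rho_c+1$ and $f=f_c(x_c+\cdot)$. Let $\mathcal A$ be the set of tuples $\mathbf a=(a_1,\dots,a_C)$ of patterns for the candidate pools, and put $q=\lceil50\varepsilon^{-2}\ln(4|\mathcal A|/\varepsilon)\rceil$.

**Algorithm 1: One-round attack**

1. Each client $c$ draws a candidate pool $V_c$ of $N(\bar r)$ vectors from $\nu(f,\bar r)$.
2. It uploads a rounded Gaussian sketch $\Pi_cV_c$ with accuracy $\theta=\delta^2/(2s^2)$. It also uploads $q$ independent messages $\mathcal T_{c,1},\dots,\mathcal T_{c,q}$ built for $V_c$.
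3. The server computes the norm estimates $n_c(a)=\max\{\|\Pi_cw_a(V_c)\|-\delta,0\}$. It calls $\mathbf a$ *admissible* if $(n_c(a_c))_{c\le C}\in\mathcal D$.
4. The server finds an admissible $\hat{\mathbf a}$ that maximizes
$$\hat G(\mathbf a)=\frac1q\sum_{j=1}^q\ell\big(\mathrm{Dec}(\mathcal T_{1,j},a_1),\dots,\mathrm{Dec}(\mathcal T_{C,j},a_C)\big).$$
5. The server sends $\hat a_c$ to client $c$. The client outputs $w_{\hat a_c}(V_c)$, rescaled to norm $n_c(\hat a_c)$ if it is nonzero.

The uploads do not depend on the head, the label or the other clients' data.

### 3.5 Communication Efficiency

Table 1 evaluates the bounds of Sections 4 and 5 for three threats, with $C\ge2$.

| Threat | $R_1$ | $R_2$ | Private head | Public head |
|---|---|---|---|---|
| Joint ball of radius $\rho$ | $\rho$ | $\rho/\sqrt2$ | $e^{\rho^2/2}$ | $e^{\rho^2/4}$ |
| Radius $\rho$ at every client | $\rho$ | $\rho$ | $e^{\rho^2/2}$ | $e^{\rho^2/2}$ |
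| Radius $\rho$ at any one client | $\rho$ | $0$ | $e^{\rho^2/2}$ | $1$ |

Table 1: Worst-case bits for a globally $\varepsilon$-optimal attack, up to a factor $\mathrm{poly}(bC/\varepsilon)\,e^{\gamma\rho^2}$ for any fixed $\gamma>0$. The lower bounds use a sufficiently large $p$ and $b=\Theta(\rho^2)$.

## 4 Communication and Convergence Analysis

**Theorem 1.** *For every $\gamma>0$ there are a depth $m$ and a constant $A$ for which Algorithm 1 is a one-round $\varepsilon$-attack protocol, for all $p,b,C,\mathcal U$ and $\varepsilon$. Put $B=(bC(1+R_1)/\varepsilon)^A$. Client $c$ uploads at most $Be^{(1/2+\gamma)\rho_c^2}$ bits and receives at most $B$ bits. Moreover:*

1. *The total cost is at most $(bC/\varepsilon)^Ae^{(1/2+\gamma)R_1^2}$.*
2. *With a public head, there is a two-round $\varepsilon$-attack protocol of cost at most $Be^{(1/2+\gamma)R_2^2}$.*
3. *For fixed $C$, $\mathcal D$ and $\varepsilon$, there is a one-round $\varepsilon$-attack protocol of cost $O(b^2\log^3(2b))$.*

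We now turn to training. Let $G_i(\Theta,\eta)\in[0,1]$ be the smoothed loss of sample $i$ under unconstrained parameters $\Theta$. The robust risk is

$$\mathcal R(\Theta)=\mathbb E_i\max_{\eta\in\mathcal U}G_i(\Theta,\eta).$$

It need not be differentiable. Following [Davis and Drusvyatskiy, 2019], we measure stationarity through the Moreau envelope $\Phi(\Theta)=\min_W\{\mathcal R(W)+L\|W-\Theta\|^2\}$.

**Corollary 1.** *Suppose that:*

- *every $G_i(\cdot,\eta)$ has an $L$-Lipschitz gradient;*
- *one ordinary propagation gives an unbiased estimate of that gradient, with second moment at most $Q^2$;*
- *compressing each embedding to $b$ bits changes the loss by at most $\varepsilon$.*

*Run stochastic gradient descent with step $1/(Q\sqrt{L\mathcal K})$ on the examples found by Algorithm 1. Each iteration takes two rounds, and*

$$\frac1{\mathcal K}\sum_{t=0}^{\mathcal K-1}\mathbb E\|\nabla\Phi(\Theta_t)\|^2\le8Q\sqrt{L/\mathcal K}+32L\varepsilon .$$

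**Remark 1.** For bounded $d$-dimensional embeddings and a Lipschitz head, $b=O(d\log(Cd/\varepsilon))$ suffices. Taking $\varepsilon=1/(4\sqrt{\mathcal K})$ then gives the rate $O(1/\sqrt{\mathcal K})$ without concavity in $\eta$. Each attack costs $\mathrm{poly}(dC\mathcal K)\,e^{(1/2+\gamma)R_1^2}$ bits.

**Proof Sketch.** By Lemmas 1 and 2, some admissible tuple is nearly as damaging as the optimal perturbation. By Lemma 3, the server can simulate every admissible tuple. The clients' errors add, so each client needs accuracy only of order $\varepsilon/C$. Since $\ln|\mathcal A|$ is polynomial, polynomially many repetitions estimate all the tuples at once. Appendix B gives the details.

## 5 Lower Bounds

The results of this section are proved in Appendix C. They hold for every $\varepsilon\le1/4$. For $r\ge7$, define

$$J(r)=\min\{p,\lfloor e^{(r-3)^2/2}/100\rfloor\}.$$

### 5.1 Dependence on the Radius

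**Theorem 2.** *Fix any threat set. Let $r=R_1$ if the head is private and $r=R_2$ if it is public. Suppose that $r\ge7$, that $J=J(r)$ exceeds an absolute constant, and that $b\ge\log_2(J+1)$. Then every $\varepsilon$-attack protocol costs $\Omega(J)$ bits, even if the client models are public.*

*If the noise is removed from (1), the cost is $\Omega(p)$ whenever $r>0$, $p$ is sufficiently large and $b\ge\log_2(p+1)$.*

For example, give every client the radius $\sqrt{2\omega\ln p}$ with fixed $\omega\in(0,1]$. Let $b\ge\log_2(p+1)$, $C\ge2$ and $1/\varepsilon$ all be $p^{o(1)}$. Then Theorems 1 and 2 show that the cost is $p^{\omega+o(1)}$.

### 5.2 Dependence on the Embedding Size

**Theorem 3.** *Fix $R_1\ge10$, let the head be private, and let $p\ge b$. Every $\varepsilon$-attack protocol costs $\Omega(b^2)$ bits as $b\to\infty$.*

Together with Theorem 1(3), this shows that for fixed $C$, $\mathcal D$ and $\varepsilon$ in this regime, an optimal attack costs as much as $\widetilde\Theta(b)$ forward passes.

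### 5.3 Dependence on the Number of Clients

**Proposition 1.** *Give every client the radius $\rho\ge7$, and let $J=J(\rho)$ and $b\ge\log_2(J+1)$. Any algorithm that meets the guarantee of Definition 1 and accesses $\ell$ only by evaluating it needs at least $\frac34(J/4)^{C/2}-2$ evaluations in the worst case.*

For large $p$, the leading term is $e^{\Omega(C\rho^2)}$. Hence a method that makes polynomially many evaluations of the head per round, such as a zeroth-order attack or Monte Carlo search, needs a number of rounds exponential in $C$. Algorithm 1 also makes exponentially many evaluations, but they require no further communication.

## 6 Conclusions

For Gaussian-smoothed VFL models with compressed embeddings, the inner problem of adversarial training can be solved globally in one round. The exponent of the cost depends on the radius available at one client, or at two clients when the head is public. It does not accumulate across clients, and no protocol improves it.

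The protocol is not computationally efficient: clients evaluate Gaussian integrals of their own models, and the server searches exhaustively. We have not optimized the polynomial factors in $C$ and $1/\varepsilon$. We make no claims about privacy or non-Euclidean budgets.

## References

[Barnes *et al.*, 2020] L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

[Bubeck *et al.*, 2019] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.

[Carmon *et al.*, 2023] Y. Carmon, A. Jambulapati, Y. Jin, Y. T. Lee, D. Liu, A. Sidford, and K. Tian. ReSQueing parallel and private stochastic convex optimization. *FOCS*, 2023.

[Castiglia *et al.*, 2022] T. Castiglia, A. Das, S. Wang, and S. Patterson. Compressed-VFL: Communication-efficient learning with vertically partitioned data. *ICML*, 2022.

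[Chatterjee and Diaconis, 2018] S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.

[Chattopadhyay *et al.*, 2019] A. Chattopadhyay, Y. Filmus, S. Koroth, O. Meir, and T. Pitassi. Query-to-communication lifting using low-discrepancy gadgets. arXiv:1904.13056, 2019.

[Cohen *et al.*, 2019] J. Cohen, E. Rosenfeld, and J. Z. Kolter. Certified adversarial robustness via randomized smoothing. *ICML*, 2019.

[Davis and Drusvyatskiy, 2019] D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization*, 2019.

[De *et al.*, 2021] A. De, E. Mossel, and J. Neeman. Robust testing of low-dimensional functions. *STOC*, 2021.

[Flamich *et al.*, 2020] G. Flamich, M. Havasi, and J. M. Hernández-Lobato. Compressing images by encoding their latent representations with relative entropy coding. *NeurIPS*, 2020.

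[Harsha *et al.*, 2010] P. Harsha, R. Jain, D. McAllester, and J. Radhakrishnan. The communication complexity of correlation. *IEEE Transactions on Information Theory*, 2010.

[Jin *et al.*, 2020] C. Jin, P. Netrapalli, and M. I. Jordan. What is local optimality in nonconvex-nonconcave minimax optimization? *ICML*, 2020.

[Johnson and Lindenstrauss, 1984] W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 1984.

[Kalyanasundaram and Schnitger, 1992] B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. *SIAM Journal on Discrete Mathematics*, 1992.

[Littlestone and Warmuth, 1986] N. Littlestone and M. Warmuth. Relating data compression and learnability. Technical report, 1986.

[Madry *et al.*, 2018] A. Madry, A. Makelov, L. Schmidt, D. Tsipras, and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

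[Man *et al.*] T. Man, J. Fang, G. Wang, Y. Bai, Z. Liu, B. Gu, and Y. Chang. CE-VFAL: A novel framework for communication-efficient vertical federated adversarial learning.

[Mohapatra *et al.*, 2020] J. Mohapatra, C.-Y. Ko, T.-W. Weng, P.-Y. Chen, S. Liu, and L. Daniel. Higher-order certification for randomized smoothing. *NeurIPS*, 2020.

[Novikoff, 1962] A. Novikoff. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.

[Salman *et al.*, 2019] H. Salman, G. Yang, J. Li, P. Zhang, H. Zhang, I. Razenshteyn, and S. Bubeck. Provably robust deep learning via adversarially trained smoothed classifiers. *NeurIPS*, 2019.

[Seidman *et al.*, 2020] J. H. Seidman, M. Fazlyab, V. M. Preciado, and G. J. Pappas. Robust deep learning as optimal control: Insights and convergence guarantees. *L4DC*, 2020.

[Zhang *et al.*, 2019] D. Zhang, T. Zhang, Y. Lu, Z. Zhu, and B. Dong. You only propagate once: Accelerating adversarial training via maximal principle. *NeurIPS*, 2019.

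## Appendix A: Proofs for Section 3

Let $L_\mu(z)=e^{\langle\mu,z\rangle-\|\mu\|^2/2}$ be the density of $\mathcal N(\mu,I)$ relative to $\mathcal N(0,I)$. Under $\mathcal N(\mu,I)$, its logarithm is Gaussian with mean $\|\mu\|^2/2$ and variance $\|\mu\|^2$. Hence, for $\|\mu\|\le\varrho$ and any event $E$,

$$\Pr_\mu[L_\mu>K(\varrho)]\le\alpha,\qquad \Pr_\mu[E]\le K(\varrho)\Pr_0[E]+\alpha .\tag{5}$$

The event $E$ may involve further randomness whose conditional law given $z$ does not depend on $\mu$.

### A.1 Proof of Lemma 1

Put $t=1/\bar r^2\le1/4$. For $y\in\mathbb R^p$, let $M=f(y+\sqrt t\,g)$ with $g\sim\mathcal N(0,I)$, and let $\pi_y$ be the law of $M$. For values $h$ of positive probability, define

$$S(y,h)=\mathbb E[g\mid M=h]/\sqrt t .$$

Differentiating the Gaussian density gives $\nabla_y\pi_y(h)=\pi_y(h)S(y,h)$. Jensen's inequality gives

$$\mathbb E[\langle u,S(y,M)\rangle^2\mid y]\le\|u\|^2/t.\tag{6}$$

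For any vector $\zeta$, Jensen's inequality also gives

$$e^{\langle\zeta,\mathbb E[g\mid M=h]\rangle}\le\mathbb E[e^{\langle\zeta,g\rangle}\mid M=h]\le e^{\|\zeta\|^2/2}/\pi_y(h).$$

Taking $\zeta=\mathbb E[g\mid M=h]$ yields $\pi_y(h)\le e^{-t\|S(y,h)\|^2/2}$. There are at most $2^b$ values of $h$, so for every $y$,

$$\Pr[\|S(y,M)\|>\Lambda]\le2^be^{-t\Lambda^2/2}\le\beta(\bar r)\le\beta(\varrho).$$

Define $\nu(f,\varrho)$ as the law of $v=S\,\mathbf 1\{\|S\|\le\Lambda\}$, where $S=S(y,M)$ and $y\sim\mathcal N(0,(1-t)I)$. Let $E$ be the event that $\|S\|>\Lambda$ or $|\langle u,v\rangle|>5\delta$. By hypothesis, $E$ has probability at most $2\beta(\varrho)$.

Now let $\mu'$ lie on the segment from $\mu$ to $\mu+u$, and draw $y\sim\mathcal N(\mu',(1-t)I)$ instead. Then $M\sim P^f_{\mu'}$. Since $\|\mu'\|^2/(1-t)\le\varrho^2+2$, inequality (5) gives $\Pr[E]\le3\alpha$ under this law. Using (6), Cauchy–Schwarz and $\|u\|\le2\bar r$, we obtain

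$$\sum_h|\partial_uP^f_{\mu'}(h)|\le\mathbb E|\langle u,S\rangle|\le5\delta+2\bar r^2\sqrt{3\alpha}=6\delta .$$

Integrating along the segment and dividing by two proves the lemma. ∎

### A.2 Proof of Lemma 2

**Part 1.** If $\|\eta\|\le\delta/\Lambda$, take $w_a=0$. Otherwise let $\eta^\circ$ be $\eta$ shortened by $\delta/\Lambda$, and start from $w=0$. While some $i$ has $|\langle\eta^\circ-w,v_i\rangle|>\delta$, add $\pm(\delta/\Lambda^2)v_i$ to $w$, with the sign of that inner product. After each addition, project $w$ onto the ball of radius $\|\eta^\circ\|$ centered at the origin.

Each addition lowers $\|\eta^\circ-w\|^2$ by more than $\delta^2/\Lambda^2$, and the projection does not raise it. The process therefore stops within $s$ steps. Projections only shrink $w$, so the final $w$ is a sum of at most $s$ pool vectors with coefficients in $[-\delta/\Lambda^2,\delta/\Lambda^2]$.

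Rounding these coefficients to multiples of $\delta/(s\Lambda^2)$ gives a vector $w_a$ with $\|w_a-w\|\le\delta/\Lambda$. Thus $\|w_a\|\le\|\eta\|$. The shortening, the stopping rule and the rounding each contribute at most $\delta$ to $|\langle\eta-w_a,v_i\rangle|$.

**Part 2.** Fix a pattern and condition on the at most $s$ vectors it uses. Suppose its violation probability exceeds $\beta(\varrho)$. Then the remaining vectors all pass the test with probability at most $e^{-\beta(\varrho)(N-s)}$. A union bound over the $(N(2s+1))^s$ patterns finishes the proof. ∎

### A.3 Proof of Lemma 3

Fix $V_0$ and $\eta=w_a(V_0)$, and put $\kappa=\delta/D$.

**Numerical accuracy.** All pools are independent of $\Pi$. So with probability at least $1-\delta$, the Johnson–Lindenstrauss guarantee holds for $\eta$ and all pool vectors together. The norms of the terms in (2) sum to at most $s$, and $r,\Lambda\le s$. Hence $\Pi$ changes every $\|w\|^2$ and every $\langle\eta-w,v\rangle$ by at most $2\theta s^2=\kappa/2$.

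Every transmitted real has second moment at most $\Lambda^2+2$. By the choice of $X$, none is clipped except with probability $\delta$, and rounding then adds an error of at most $\kappa/2$ to each test.

We obtain an event $\mathcal E$ of probability at least $1-2\delta$. On $\mathcal E$, every test statistic in (3) and (4) is within $\kappa$ of its exact version, meaning the version without $\Pi$ and without rounding.

**An ideal walk.** Extend the tree so that every internal node has infinitely many children. At a node of depth $i$, call a vector $w$ *valid* if $\|w\|\le\bar r$ and

$$\Pr_{v\sim\nu(f_y,\varrho_i)}[|\langle\eta-w,v\rangle|>5\delta]\le\beta(\varrho_i).$$

The ideal walk selects $w$ by the decoder's rule (3). If this gives no vector, or an invalid one, it uses $w=\eta$, which is valid. It then moves to the first child that passes the exact version of (4).

Condition on $\Pi$, on the variables at earlier nodes of this walk, and on the current pool. The current increments and uniform variables are still independent with their original laws. Let

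$$L(\xi)=e^{\langle w,\xi\rangle-\|w\|^2/(2m)}$$

be the density of $\mathcal N(w/m,I/m)$ relative to $\mathcal N(0,I/m)$. The accepted increment has relative density proportional to $\min\{L,K_1\}$. By (5), $\mathbb E\min\{L,K_1\}\ge1-\alpha$. So the accepted increment is within $\alpha$ of $\mathcal N(w/m,I/m)$ in total variation, and each child is accepted with probability at least $1/(2K_1)$.

Let $H_i(y)$ be the law of $f(y+\tau_i\eta+\sqrt{\tau_i}z)$. For $i<m$ we have $H_i(y)=P^{f_y}_\mu$ with $\mu=\sqrt{\tau_i}\,\eta$. Averaging $H_{i+1}(y+\xi)$ over $\xi\sim\mathcal N(w/m,I/m)$ gives $P^{f_y}_{\mu+u}$, where

$$u=\frac{w-\eta}{m\sqrt{\tau_i}},\qquad \mu+u=\frac{\tau_{i+1}\eta+w/m}{\sqrt{\tau_i}}.$$

Both $\mu$ and $\mu+u$ have norm at most $\varrho_i$. Since $m\sqrt{\tau_i}\ge1$ and $w$ is valid, Lemma 1 applies. One step of the walk therefore changes the averaged law by at most $3\delta+\alpha\le4\delta$.

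Finally, $H_0(0)=P^f_\eta$, and $H_m(y)$ is the point mass at $f(y)$. Hence the ideal output is within $4m\delta$ of $P^f_\eta$.

**Comparison with the decoder.** On $\mathcal E$, Lemma 2(1) shows that (3) has a solution. Every solution satisfies $\|w\|^2\le r^2+2\le\bar r^2$ and $\max_v|\langle\eta-w,v\rangle|\le5\delta$. Thus, on $\mathcal E$, the decoder follows the ideal walk unless one of the following occurs at a node of that walk.

- The conclusion of Lemma 2(2) fails for its pool. This has probability at most $\delta$.
- None of the first $D$ children is accepted. This has probability at most $e^{-D/(2K_1)}\le\delta$.
- For some $j\le D$, the two sides of the exact test (4) differ by at most $\kappa$. The density of $\ln U_j$ is at most one, so this has probability at most $2\kappa D=2\delta$.

The total error is at most $4m\delta+4m\delta+2\delta\le10m\delta$.

**Length.** Put $\lambda=\ln(1/\alpha)=O(\ln(\bar r/\delta))$ and $Z=\bar r\sqrt\lambda+\lambda+\ln b$. The definitions give $\ln s=O(Z)$ and

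$$\ln D\le\frac{\bar r^2}{2m}+O(Z),\qquad \ln N(\varrho_i)\le\frac{\tau_i\bar r^2}{2}+O(Z),\qquad \ln k\le\frac{\bar r^2}{m}+O(mZ).$$

The leaves take $bD^m$ bits. The number of reals is

$$N(\bar r)k+\sum_{i<m}D^i\big(N(\varrho_i)(k+D)+D\big),$$

and each takes $O(\ln X)$ bits. Since $i/m+\tau_i=1$, the logarithm of the total length is at most

$$\bar r^2/2+\bar r^2/m+O(mZ).$$

For $m=\lceil2/\gamma\rceil$, we have $\bar r^2/m\le\gamma\bar r^2/2$ and $O(m\bar r\sqrt\lambda)\le\gamma\bar r^2/8+O_\gamma(\lambda)$. Substituting $\bar r=r+1$ and absorbing the lower-order terms in $r$ gives the bound $(1/2+\gamma)r^2+O_\gamma(\ln(b/\delta))$. ∎

## Appendix B: Proofs for Section 4

### B.1 Proof of Theorem 1

Let $P_{c,\mu}$ be the law of $f_c(x_c+\mu+z)$. The embeddings are independent and $\ell\in[0,1]$, so

$$|G(\eta)-G(\eta')|\le\sum_c\mathrm{TV}(P_{c,\eta_c},P_{c,\eta'_c})\le\sum_c\|\eta_c-\eta'_c\|.\tag{7}$$

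Fix a maximizer $\eta^\star$, and write $w_{\mathbf a}=(w_{a_c}(V_c))_{c\le C}$. With probability at least $1-3C\delta$, the following two statements hold.

- Some tuple $\mathbf a^\star$ satisfies $\|w_{a_c^\star}\|\le\|\eta_c^\star\|$ and $\mathrm{TV}(P_{c,\eta_c^\star},P_{c,w_{a_c^\star}})\le3\delta$ for all $c$. This follows from Lemmas 1 and 2.
- All clients and patterns satisfy $\|w_a\|-2\delta\le n_c(a)\le\|w_a\|$. Indeed, $\Pi_c$ changes each squared norm by at most $\theta s^2=\delta^2/2$. After rounding, the error in each norm is therefore at most $\delta$.

Condition on candidate pools and sketches $\Pi_c$ with these properties. The tuple $\mathbf a^\star$ is admissible, because $\mathcal D$ is closed under decreasing coordinates. Every admissible tuple has $\|w_{a_c}\|\le\rho_c+1$, so Lemma 3 applies to it and gives

$$|\mathbb E\hat G(\mathbf a)-G(w_{\mathbf a})|\le10mC\delta=\varepsilon/20.$$

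By Hoeffding's inequality and the choice of $q$, with probability at least $1-\varepsilon/2$ every admissible tuple satisfies $|\hat G(\mathbf a)-G(w_{\mathbf a})|\le3\varepsilon/20$.

By (7), $G(w_{\mathbf a^\star})\ge G^\star-3C\delta$ and $G(\hat\eta)\ge G(w_{\hat{\mathbf a}})-2C\delta$. Since $3C\delta\le\varepsilon/20$, it follows that

$$G^\star-\varepsilon/5\le\hat G(\hat{\mathbf a})\le G(\hat\eta)+\varepsilon/5.\tag{8}$$

Also $\hat\eta\in\mathcal U$ by admissibility. The total failure probability is at most $3C\delta+\varepsilon/2\le\varepsilon$, which proves correctness.

A pattern takes $O(s\log(N(\bar r)s))$ bits. Hence the replies, $\ln|\mathcal A|$ and $q$ are polynomial in $bCm(1+R_1)/\varepsilon$. Applying Lemma 3 with a smaller value of $\gamma$ gives the bound on each upload, and the sketch $\Pi_cV_c$ obeys the same bound.

**Part 1.** Sum over the clients. Absorb the powers of $1+R_1$ into the exponential by decreasing $\gamma$ once more.

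**Part 2.** Define

$$\mathcal U^{(c)}=\{\eta\in\mathcal U:\|\eta_{c'}\|\le R_2\text{ for all }c'\ne c\}.$$

These are threat sets, and their union is $\mathcal U$. For every $c$ in parallel, run Algorithm 1 on $\mathcal U^{(c)}$ with accuracy $\varepsilon/C$, with client $c$ in the role of the server. This is possible because $\ell$ is public.

Client $c$ does not transmit its own message in its own run. Every transmitted message therefore has radius at most $R_2$. In the first round, the server relays these messages. In the second, each client reports its best tuple and its estimate, rounded to within $\varepsilon/5$. The server announces the tuple with the largest estimate. By (8) and a union bound, the result is an $\varepsilon$-attack.

**Part 3.** Take $m=1$, and use the candidate pool itself as the pool at the root of every tree. Send its rounded Gram matrix once, in place of all Gaussian sketches. The Gram matrix provides all the required norms. The decoder takes $w=\eta$, which is valid, so the proofs of Lemma 3 and of (8) still apply.

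For fixed $C$, $\mathcal D$ and $\varepsilon$, we have $D=O(1)$ and $s=O(b)$, while $N$ and $q$ are $O(b\log 2b)$. Each client sends $qD$ embeddings and $N^2+qD(N+1)$ reals of $O(\log 2b)$ bits each. ∎

### B.2 Proof of Corollary 1

We follow the max-oracle argument of [Jin *et al.*, 2020]. The attack has expected suboptimality at most $4\varepsilon$. Its accuracy and its failure probability each contribute $\varepsilon$, and compression contributes $2\varepsilon$.

The function $\mathcal R$ is $L$-weakly convex. Let $W_t$ attain the minimum defining $\Phi(\Theta_t)$. Then

$$\nabla\Phi(\Theta_t)=2L(\Theta_t-W_t),\qquad \mathcal R(W_t)-\mathcal R(\Theta_t)\le-L\|W_t-\Theta_t\|^2 .$$

Let $g_t$ be the stochastic gradient. Conditionally on $\Theta_t$, smoothness gives

$$\mathbb E\langle g_t,W_t-\Theta_t\rangle\le\mathcal R(W_t)-\mathcal R(\Theta_t)+4\varepsilon+\tfrac L2\|W_t-\Theta_t\|^2\le4\varepsilon-\frac{\|\nabla\Phi(\Theta_t)\|^2}{8L}.$$

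Let $h$ be the step size. Using $W_t$ as a competitor in the definition of $\Phi(\Theta_{t+1})$ yields

$$\mathbb E\Phi(\Theta_{t+1})\le\mathbb E\Phi(\Theta_t)-\tfrac h4\mathbb E\|\nabla\Phi(\Theta_t)\|^2+8Lh\varepsilon+Lh^2Q^2 .$$

Sum over $t$, use $0\le\Phi\le1$, and substitute $h=1/(Q\sqrt{L\mathcal K})$. ∎

## Appendix C: Proofs for Section 5

### C.1 Proof of Theorem 2

Deciding whether two privately held subsets of $[J]$ intersect takes $\Omega(J)$ bits for bounded-error randomized protocols [Kalyanasundaram and Schnitger, 1992]. We reduce this problem to finding an attack.

Let the public model $f(y)$ output the least $j\le J$ with $y_j>r-3$, or $0$ if there is none. Encode a set $S\subseteq[J]$ by features $x$ with $x_j=0$ for $j\in S$ and $x_j=-R_1$ otherwise. Since $Je^{-(r-3)^2/2}\le0.01$, two facts hold.

- **(i)** Under any perturbation of norm at most $R_1$, the output lies in $[J]\setminus S$ with probability at most $0.01$.
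- **(ii)** For $j\in S$, the perturbation $re_j$ produces the output $j$ with probability at least $0.98$.

For a private head, give the first set to a client with $\rho_c=R_1$. Let $\ell$ indicate that this client's output lies in the second set.

For a public head, give the two sets to two clients that can both be perturbed by $R_2$ at once. Let $\ell$ indicate that their outputs are equal and nonzero.

In both cases, $G^\star\le0.02$ if the sets are disjoint and $G^\star\ge0.96$ otherwise. Run the attack protocol, make one noisy forward pass at $\hat\eta$, and accept if $\ell=1$. A client whose output has norm above $R_1$ first replaces it by zero. The acceptance probability is at most $0.02$ for disjoint sets and at least $\frac34\cdot0.71>\frac12$ otherwise.

A constant number of repetitions therefore decides intersection. The forward passes cost $O(\log J)$ bits, so the attack protocol costs $\Omega(J)$.

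Without noise, rescale the inputs so that $r=7$ and take $J=p$. The probabilities in (i) and (ii) become $0$ and $1$, and the same reduction applies. ∎

### C.2 Proof of Theorem 3

We use Theorem 1.2 of [Chattopadhyay *et al.*, 2019], specialized to the inner product modulo two on $b_0$ bits. There is a constant $c_0$ such that the following holds for every search problem on $T$ input bits with $b_0\ge c_0\log_2T$. Suppose that each input bit is the inner product of two $b_0$-bit strings, one held by each party. Then the communication needed for error $1/4$ is $\Omega((Q_0-O(1))b_0)$, where $Q_0$ is the randomized query complexity for error $1/4+2^{-\Omega(b_0)}$.

Put $n=\lfloor b/(c_0+1)\rfloor$ and $b_0=b-n$. Fix a $1$-net of the radius-$R_1$ ball in $\mathbb R^n$, contained in that ball and of size at most $(3R_1)^n$.

**The search problem.** The input is a table $F:\{\pm1\}^n\to\{0,1\}$. It is promised that

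$$F(y)=\mathbf 1\{\langle u,y\rangle\ge3\sqrt n\}$$

for some $u\in\{\pm1\}^n$, which is unique for large $n$. The task is to output a net point $\mu'$ with $\langle u,\mu'\rangle\ge\sqrt n$. Every output is allowed when the promise fails.

By Hoeffding's inequality, a fixed $\mu'$ is correct for at most a fraction $e^{-n/(2R_1^2)}$ of the vectors $u$. A decision tree of depth $Q_0$ has at most $2^{Q_0}$ outputs. Hence $Q_0=\Omega(n)$, and the two-party problem costs $\Omega(nb_0)=\Omega(b^2)$ bits.

**The reduction.** Let a client with $\rho_c=R_1$ hold strings $(A_y)$ and let the server hold strings $(B_y)$, with $F(y)=\langle A_y,B_y\rangle\bmod2$. The client has features $0$. Its model outputs $(y,A_y)$, where $y$ is the sign vector of its first $n$ input coordinates. The head returns $F(y)$ and ignores the other clients.

Under any perturbation, the noisy signs $Y$ are independent, so $\langle u,Y\rangle$ has variance at most $n$. Under the perturbation $10u/\sqrt n$, its mean is at least $7\sqrt n$ for large $n$. Chebyshev's inequality gives $G^\star\ge15/16$.

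A successful attack therefore has $G(\hat\eta)>1/2$. By Cantelli's inequality, the vector $\mu=\mathbb E_{\hat\eta}Y$ then satisfies $\langle u,\mu\rangle\ge2\sqrt n$. Each $|\mu_j|$ is at most the magnitude of the corresponding coordinate of $\hat\eta_c$, so $\|\mu\|\le R_1$.

The client announces a net point within distance $1$ of $\mu$, using $O(n)$ bits. This point solves the search problem. Hence the attack costs $\Omega(b^2)-O(b)$ bits. ∎

### C.3 Proof of Proposition 1

Give every client the model of Appendix C.1 with $r=\rho$ and $S=[J]$. Draw $(j_1,\dots,j_C)$ uniformly from $[J]^C$. Let $\ell=1$ exactly when at least half of the clients $c$ output $j_c$. By (ii) and Markov's inequality, $G^\star\ge0.96$.

For any fixed tuple of embeddings, the probability over the hidden indices that $\ell=1$ is at most $\pi=2^CJ^{-C/2}$. Fix the algorithm's randomness, and follow the execution in which all of its $T$ evaluations return zero. The true execution differs from this one with probability at most $T\pi$.

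The output of the all-zero execution is independent of the hidden indices. Its expected smoothed loss is thus at most $\pi$, and that loss exceeds $1/2$ with probability at most $2\pi$. Success probability $3/4$ requires $(T+2)\pi\ge3/4$, which is the claim. ∎
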